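\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}

\title{Sharp Bounds on Overfitting with K-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask by how much the expected reconstruction error of k-means can grow when more means are
used. Canas, Poggio and Rosasco gave an example in which it grows by a factor $4/3$, and pointed
out the lack of a lower bound for this error. We prove two sharp results, valid for every
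distribution with finite variance on a Hilbert space. First, with $n$ samples and $k$ means, the
error is at least $\frac12(1+\frac1{n-k+1})$ times the error of the raw sample. This constant is
optimal for all $n$ and $k$, and their example is extremal. Second, passing from $k$ to $k+j$
means multiplies the error by at most $O(\ln(e+k/j))$, and this order is attained for all $k$ and
$j$, already by smooth densities on curves.
\end{abstract}

\section{Introduction}

A basic way to learn a manifold from random samples is to summarize the samples by a few points,
and to measure how far a new sample falls from them. Canas, Poggio and Rosasco~\cite{CPR} analyzed
k-means from this point of view. Their bound is the sum of an approximation error, which decreases
with the number $k$ of means, and a statistical error, which increases with it. Balancing the two
gives the rate $n^{-1/(d+2)}$ for $n$ samples on a $d$-manifold.

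They then asked to what extent this trade-off belongs to the algorithm rather than to the bound.
They showed on a high-dimensional sphere that the error can increase with $k$, and remarked that
they knew of no lower bound for the error itself. Two questions are left. How much can be gained
by a good choice of $k$, compared with keeping every sample as a mean? And how much can be lost by
increasing $k$?

The statistical theory of k-means has mostly dealt with the excess error for a given $k$, in the
worst case over distributions~\cite{BLL,BDL,MP,FMN,AC,BLST,Opt}. Such bounds are additive, and do
not control the ratio of the errors that two values of $k$ produce on the same distribution.
Monotonicity has been studied with respect to $n$, where it can also fail~\cite{LKB}.

We answer both questions. The best $k$ gains less than a factor of two over the raw sample, and we
find the exact constant for each $n$ and $k$. The statement resembles the Cover--Hart inequality
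for nearest neighbors~\cite{CH,Gneiting}, but it holds at every sample size, with no remainder
term. Between these two choices the error can be much less regular: one additional mean can
multiply it by a factor of order $\ln k$, whereas doubling $k$ costs at most a universal constant.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:known} reviews what is known about
the dependence on $k$, and gives the extremal example. Section~\ref{sec:results} states and
discusses the results. The proofs are in the appendices.

\section{Learning with K-Means}\label{sec:setting}

Let $\rho$ be a Borel probability measure on a separable Hilbert space $\XX$, and let
$X_n=(x_1,\dots,x_n)$ be independent samples from $\rho$. The expected and the empirical
reconstruction errors of a set $S\subset\XX$ are
\[
 \EE_\rho(S)=\int \dist^2(x,S)\,d\rho(x),\qquad
 \EE_n(S)=\frac1n\sum_{i=1}^n\dist^2(x_i,S).
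\]
Following~\cite{CPR}, we say that $\rho$ \emph{has a density on a $d$-manifold} if it is absolutely
continuous with respect to the volume measure of a compact smooth $d$-manifold $\MM$ contained in
the unit ball of $\XX$.

\medskip\noindent{\bf K-Means}.
The \emph{cost} of a non-empty block $B\subset\{1,\dots,n\}$ is
$\cost(B)=\sum_{i\in B}\|x_i-m_B\|^2$, where $m_B$ is the mean of its points. The cost of a
partition is the sum of the costs of its blocks. For $1\le k\le n$, we let $S_{n,k}$ be the set of
means of a partition into $k$ blocks of least cost. Ties are broken by an arbitrary measurable
rule. The set $S_{n,k}$ minimizes $\EE_n$ among sets of at most $k$ points, and every minimizer has
this form when the sample has at least $k$ distinct points.

\medskip\noindent{\bf Three errors}.
We compare the quantities
\[
 R_{n,k}=\E\,\EE_\rho(S_{n,k}),\qquad
 Q_k=\inf_{|A|\le k}\EE_\rho(A),\qquad
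 N_n=\E\,\EE_\rho(X_n).
\]
The first is the error of k-means, and the second is the approximation error. The third is the
mean squared distance from a new point to its nearest sample. Since $S_{n,n}$ is the sample
itself, $N_n=R_{n,n}$.

\section{Dependence of the Reconstruction Error on k}\label{sec:known}

For distributions on the unit ball, the excess error $R_{n,k}-Q_k$ is
$O(k/\sqrt n)$~\cite{BDL,MP}, which is the bound used in~\cite{CPR}. It has since been reduced to
$\sqrt{k/n}$, up to logarithmic factors~\cite{FMN,AC,BLST}. In fixed Euclidean dimension $d$, the
lower bound of~\cite{BLL} has recently been matched, giving the minimax order
$k^{-2/d}\min\{1,\sqrt{k/n}\}$~\cite{Opt}. For a fixed density on a $d$-manifold with $d\ge2$, the
errors $Q_k$ and $N_n$ have orders $k^{-2/d}$ and $n^{-2/d}$~\cite{GL,Gruber,BD}. Thus the raw
sample is rate-optimal, a point also made by Weed and Bach~\cite[Sec.~7.2]{WB}. The constants in
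this last comparison depend on the manifold and on the density, so it does not limit the size of
the trade-off at a given $n$.

A factor of two is familiar for $k=1$: a random sample has twice the error of the true
mean~\cite{IKI,Gneiting}. This gives $N_n\le2Q_1$, while $R_{n,1}=(1+1/n)Q_1$. The argument does not
extend to $k\ge2$, because a cluster may receive no samples. Indeed, a distribution with $k$ atoms
has $Q_k=0<N_n$. To bound $R_{n,k}$ from below in terms of $N_n$, one has to show that the means
cannot systematically fall on those parts of the distribution that the sample has missed.

In~\cite[Example~1]{CPR}, two samples on a high-dimensional sphere give $R_{2,1}\simeq1.5$ and
$R_{2,2}\simeq2$. The following variant works for all $n$ and $k$.

\begin{ex}\label{ex:orth}
Fix $n$, $k$ and $\delta>0$. Let $\rho$ be uniform on $D$ orthogonal vectors whose squared norms
are distinct and lie in $[1,1+\delta]$. As $D\to\infty$, the samples and a test point are all
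distinct with probability tending to one. In that case $\cost(B)=\sum_{i\in B}\|x_i\|^2-v_B$, where
$v_B$ is the average squared norm in $B$. An optimal partition therefore maximizes $\sum_Bv_B$.

Suppose that two blocks have sizes $s,s'\ge2$ and averages $v\ge v'$. Let $v^*>v$ be the largest
squared norm in the first. Isolating that point and merging the rest of the two blocks replaces
$v+v'$ by
\[
 v^*+\frac{sv+s'v'-v^*}{s+s'-1}\;>\;v+\frac{(s-1)v+s'v'}{s+s'-1}\;\ge\;v+v'.
\]
Hence every optimal partition has $k-1$ singletons and one block of size $n-k+1$. The squared
distance from the test point to the mean of that block is at most $(1+\delta)(1+\frac1{n-k+1})$,
while its squared distance to each sample is at least $2$.
\end{ex}

\section{Main Results}\label{sec:results}

\noindent{\bf Contributions}. We determine the size of the trade-off in two senses.
\begin{enumerate}[(a)]
\item We prove a lower bound on $R_{n,k}$ for every distribution, with the best possible constant.
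It shows that no distribution favors k-means over the raw sample more than
Example~\ref{ex:orth} does.
\item We find, up to universal constants, the largest factor by which $j$ additional means can
increase the error.
\end{enumerate}
The inequalities require only the following.

\begin{ass}\label{ass}
The measure $\rho$ satisfies $\int\|x\|^2d\rho(x)<\infty$.
\end{ass}

\subsection{A Lower Bound for k-Means}

\begin{theorem}\label{th:lower}
Under Assumption~\ref{ass}, for all $1\le k\le n$,
\begin{equation}\label{eq:lower}
 R_{n,k}\;\ge\;\frac12\left(1+\frac1{n-k+1}\right)N_n .
\end{equation}
For every $n$, $k$ and $d\ge1$ the constant is optimal, even among distributions with a smooth
positive density on a connected $d$-manifold in a Euclidean space.
\end{theorem}

\begin{rem}
For $n=2$ and $k=1$ the constant is $3/4$, which is the ratio $1.5/2$ in the example
of~\cite{CPR}. As explained in Section~\ref{sec:known}, the case $k=1$ of~\eqref{eq:lower} is
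classical. The new content is the range $1<k<n$.
\end{rem}

\begin{rem}\label{rem:pen}
Behind the theorem is a deterministic fact (Lemma~\ref{lem:loo}): on every data set, the
leave-one-out error of k-means is at least half that of the nearest neighbor. The proof also covers
a choice $\hat k$ that minimizes $n\EE_n(S_{n,k})+\mathrm{pen}(k)$, for any deterministic penalty,
and then gives $\E\,\EE_\rho(S_{n,\hat k})\ge\frac12(1+\frac1n)N_n$.
\end{rem}

\subsection{The Price of Additional Means}

\begin{theorem}\label{th:upper}
There is a universal constant $C$ such that, under Assumption~\ref{ass}, for all $k,j\ge1$ and
$n\ge k+j$,
\begin{equation}\label{eq:upper}
 R_{n,k+j}\;\le\;C\ln\Big(e+\frac kj\Big)\,(Q_k+N_n)\;\le\;3C\ln\Big(e+\frac kj\Big)\,R_{n,k}.
\end{equation}
\end{theorem}

The next result shows that the logarithm is necessary.

\begin{theorem}\label{th:example}
There is a universal constant $c>0$ with the following property. For all $k,j,d\ge1$ there are
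$n\ge k+j$, and a distribution with a smooth positive density on a connected $d$-manifold in a
Euclidean space, such that
\[
 R_{n,k+j}\;\ge\;c\,\ln\Big(e+\frac kj\Big)\,R_{n,k}\;>\;0 ,
\]
however ties are broken.
\end{theorem}

\begin{rem}
The construction combines two effects. Among many regions of mass about $\ln(k/j)/n$, some $j$
receive a single sample, so that k-means underestimates their weight by a logarithmic factor.
Elsewhere lies a configuration whose optimal cost is not convex in the number of means. With $k$
means, the algorithm serves the undersampled regions. With $j$ more, a good solution for the
configuration comes within reach, and the algorithm takes $j$ means away from those regions in
order to complete it.
\end{rem}

Theorems~\ref{th:lower} and~\ref{th:upper} locate the whole curve $k\mapsto R_{n,k}$.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, for $2\le k\le n$,
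\[
 \tfrac13\,(Q_k+N_n)\;\le\;R_{n,k}\;\le\;2C\,(Q_{\lfloor k/2\rfloor}+N_n).
\]
If $\rho$ has a density on a $d$-manifold with $d\ge2$, then $R_{n,k}=\Theta(k^{-2/d})$ uniformly
over $1\le k\le n$, with constants that depend on $\rho$ and $\MM$.
\end{corollary}

\subsection{Discussion}

In the bounds of~\cite{CPR} the statistical error grows with $k$. By Corollary~\ref{cor}, at the
expense of constant factors in the error and in $k$, it can be replaced by $N_n$, which does not
depend on $k$, and by nothing of smaller order. This holds for each distribution separately,
including singular ones. For densities on manifolds with $d\ge2$, it recovers the fact that the
exponent $1/(d+2)$ can be raised to $2/d$ and no further, and shows that any $k$ proportional to
$n$ attains it.

The results concern exact minimizers, and errors averaged over the sample. We make no claim about
local minima of Lloyd's algorithm, or about a $k$ selected on a hold-out set. The distribution in
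Theorem~\ref{th:example} depends on $k$ and $j$, which Corollary~\ref{cor} shows to be unavoidable
for $d\ge2$. We have not optimized the constants $C$ and $c$.

\appendix

\section{Methodology and Basic Tools}

\noindent{\bf Moving one point}.
For a block $B$ of size $s$ and any $y\in\XX$,
\begin{equation}\label{eq:var}
 \sum_{l\in B}\|x_l-y\|^2=\cost(B)+s\|y-m_B\|^2 .
\end{equation}
It follows that $\cost(B)=\frac1s\sum_{\{i,l\}\subset B}\|x_i-x_l\|^2$. It also follows that adding
$y$ to $B$ raises the cost by $\frac s{s+1}\|y-m_B\|^2$ and that, if $s\ge2$, removing $i\in B$
lowers it by
\[
 g_i=\frac s{s-1}\|x_i-m_B\|^2 .
\]
These are the update formulas of Hartigan's method~\cite{TV}. The average of the $g_i$ over $B$ is
$\bar g=\cost(B)/(s-1)$. Taking $y=x_i$ in~\eqref{eq:var} and dividing by $s-1$, we obtain
\begin{equation}\label{eq:nn}
 \min_{l\in B\setminus\{i\}}\|x_i-x_l\|^2\;\le\;g_i+\bar g .
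\end{equation}

\medskip\noindent{\bf From atoms to manifolds}.
Our examples are built from finitely many atoms, and then smoothed. Let $\underline R_{n,k}$ and
$\overline R_{n,k}$ be the expectations of the smallest and the largest value of $\EE_\rho$ over
the sets of means of all optimal partitions.

\begin{lemma}\label{lem:smooth}
Let $\rho$ have finite support in $\R^D$, where $D>d\ge1$. There is a smoothly embedded $d$-sphere
carrying distributions $\rho_1,\rho_2,\dots$ with smooth positive densities such that, for all
$k\le n$ and all tie-breaking rules,
\[
 \underline R_{n,k}(\rho)\le\liminf_{r\to\infty}R_{n,k}(\rho_r)
 \le\limsup_{r\to\infty}R_{n,k}(\rho_r)\le\overline R_{n,k}(\rho).
\]
\end{lemma}

\begin{proof}
Since $D\ge2$, any two finite sets of equal size are related by a diffeomorphism of $\R^D$. Hence
some embedded $d$-sphere contains the atoms. Choose smooth positive densities on it with
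$\rho_r\to\rho$ weakly, and couple the samples so that they converge almost surely. There are
finitely many partitions, and their costs and means are continuous in the sample. So for large $r$
every optimal partition for the sample from $\rho_r$ is optimal for the limit sample. For each
partition, the reconstruction error of its means converges. All errors are uniformly bounded, and
Fatou's lemma gives both bounds.
\end{proof}

A rescaling puts this sphere in the unit ball, and does not change any ratio of errors.

\section{The Lower Bound}

\begin{lemma}\label{lem:loo}
Let $x_1,\dots,x_{n+1}\in\XX$ and $1\le k\le n$. For each $i$, let $S^{(i)}$ be the set of means of
an optimal partition of $\{1,\dots,n+1\}\setminus\{i\}$ into $k$ blocks, and let
$\Delta_i=\min_{l\ne i}\|x_i-x_l\|$. Then
\[
 \sum_{i=1}^{n+1}\dist^2(x_i,S^{(i)})\;\ge\;
 \frac12\left(1+\frac1{n-k+1}\right)\sum_{i=1}^{n+1}\Delta_i^2 .
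\]
\end{lemma}

The inequality does not hold term by term, since $x_i$ may be a mean of $S^{(i)}$ and yet be far
from all other points. Comparing with one optimal partition of all $n+1$ points accounts for its
blocks of size at least two, but not for its singletons. We therefore use $n+1$ partitions, in
order of increasing cost.

\begin{proof}
Let $f_i$ be the cost of the partition that defines $S^{(i)}$. Insert $i$ into a block whose mean
is closest to $x_i$. This gives a partition $P_i$ of all $n+1$ indices into $k$ blocks, whose cost
we call $c_i$. The receiving block had at most $n-k+1$ elements, so
\[
 \dist^2(x_i,S^{(i)})\ge\Big(1+\frac1{n-k+1}\Big)(c_i-f_i).
\]
It remains to prove that
\begin{equation}\label{eq:goal}
 \sum_i\Big(c_i-f_i-\tfrac12\Delta_i^2\Big)\ge0 .
\end{equation}

Relabel the points so that $c_1\le\dots\le c_{n+1}$. Call $i$ \emph{active} in $P_r$ if its block
in $P_r$ has at least two elements. In that case, let $g_{ir}$ be the decrease in cost when $i$ is
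removed from the block. Let $\ell(i)$ be the first $r$ for which $i$ is active in $P_r$. Since $i$
is active in $P_i$, we have $\ell(i)\le i$. Finally, set
\[
 t_r=\min\{c_{r'}-g_{lr'}:\ r'<r,\ l\text{ active in }P_{r'}\},\qquad \tau_r=c_r-t_r,
\]
with $t_1=+\infty$ and $\tau_1=-\infty$. The sequence $t_r$ is non-increasing.

\medskip\noindent{\bf A bound for each point}.
Fix $i$ and write $\ell=\ell(i)$. We claim that
\begin{equation}\label{eq:point}
 c_i-f_i\;\ge\;\max\{g_{i\ell},\tau_\ell\}
 +\sum_{r>\ell:\ i\text{ active in }P_r}(g_{ir}-\tau_r)_+ .
\end{equation}
If $i$ is active in $P_r$, then deleting $i$ leaves $k$ blocks, and so $f_i\le c_r-g_{ir}$. If
$r<\ell$, then $\{i\}$ is a block of $P_r$. Deleting this block, and giving any active index $l$ a
block of its own, shows that $f_i\le c_r-g_{lr}$. Hence $f_i\le t_\ell$.

Define $u_\ell=\min\{t_\ell,\,c_\ell-g_{i\ell}\}$. For $r>\ell$, define
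$u_r=\min\{u_{r-1},\,c_r-g_{ir}\}$ if $i$ is active in $P_r$, and $u_r=u_{r-1}$ otherwise. We have
just shown that $f_i\le u_{n+1}$. For $r>\ell$, each of the numbers of which $u_{r-1}$ is the
minimum is at least $t_r$. So, when $i$ is active in $P_r$,
\[
 u_{r-1}-u_r=(u_{r-1}-c_r+g_{ir})_+\;\ge\;(g_{ir}-\tau_r)_+ .
\]
Moreover $c_i-u_\ell\ge c_\ell-u_\ell=\max\{g_{i\ell},\tau_\ell\}$. Adding these inequalities
gives~\eqref{eq:point}.

\medskip\noindent{\bf Regrouping by blocks}.
For $i$ active in $P_r$, put
\[
 T_{ir}=\begin{cases}
 \max\{g_{ir},\tau_r\}-\frac12\Delta_i^2&\text{if }r=\ell(i),\\[2pt]
 (g_{ir}-\tau_r)_+&\text{if }r>\ell(i).
 \end{cases}
\]
These numbers are finite, since only the first case occurs for $r=1$. By~\eqref{eq:point}, the left
side of~\eqref{eq:goal} is at least the sum of all the $T_{ir}$. It therefore suffices to show that
$\sum_{i\in B}T_{ir}\ge0$ for each $r$, and each block $B$ of $P_r$ with $|B|\ge2$.

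Let $\bar g$ be the average of $g_{ir}$ over $B$. By~\eqref{eq:nn},
$\frac12\Delta_i^2\le\frac12(g_{ir}+\bar g)$ for all $i\in B$. If $\bar g\le\tau_r$, then
$\frac12\Delta_i^2\le\max\{g_{ir},\tau_r\}$, and every $T_{ir}$ is non-negative. Suppose instead
that $\bar g>\tau_r$. When $r=\ell(i)$,
\[
 T_{ir}\ge g_{ir}-\tfrac12(g_{ir}+\bar g)=\tfrac12(g_{ir}-\bar g),
\]
and when $r>\ell(i)$,
\[
 T_{ir}\ge(g_{ir}-\bar g)_+\ge\tfrac12(g_{ir}-\bar g).
\]
The right sides sum to zero over $B$, which proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{lem:loo} to $n+1$ independent samples, with $S^{(i)}$ the output of k-means on the
samples other than $x_i$. For each $i$ we have $\E\dist^2(x_i,S^{(i)})=R_{n,k}$ and
$\E\Delta_i^2=N_n$, which gives~\eqref{eq:lower}.

In Example~\ref{ex:orth}, as $D\to\infty$, we have
$\overline R_{n,k}\le(1+\delta)(1+\frac1{n-k+1})+o(1)$ and $\underline R_{n,n}\ge2-o(1)$. Since
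$\delta$ is arbitrary, Lemma~\ref{lem:smooth} shows that the constant is optimal.
\end{proof}

None of the modifications of a partition in the proof of Lemma~\ref{lem:loo} changes its number of
blocks. The proof is therefore unchanged if a penalty depending on that number is added to every
cost, and the optimization is over all partitions. The receiving block then has at most $n$
elements, which gives the statement in Remark~\ref{rem:pen}.

\section{The Upper Bound}

Let $S=S_{n,k+j}$. Fix a non-empty set $A$ of at most $k$ points, and put
\[
 Q=\EE_\rho(A),\qquad W=\sum_{i=1}^n\dist^2(x_i,A).
\]
Then $\E W=nQ$, and $\sum_i\dist^2(x_i,S)\le W$ by the optimality of $S$. The first step is a swap
argument of the kind used in the analysis of local search~\cite{Kanungo,GT}.

\begin{lemma}\label{lem:max}
Every sample satisfies $\dist^2(x_i,S)\le9W/j$.
\end{lemma}

\begin{proof}
Suppose that $x_i\notin S$. Then $|S|=k+j$, since otherwise we could improve $S$ by adding $x_i$.
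For each point of $A$ choose a closest point of $S$, and let $S_0$ be the set of chosen points. If
$a\in A$ is closest to $x$, then
\[
 \dist(x,S_0)\le\|x-a\|+\dist(a,S)\le2\dist(x,A)+\dist(x,S).
\]
By Minkowski's inequality, $\sum_l\dist^2(x_l,S_0)\le9W$. Assign each sample to a closest point of
$S$. Since $|S\setminus S_0|\ge j$, the samples assigned to some point of $S\setminus S_0$
contribute at most $9W/j$ to this sum. Replacing that point by $x_i$ raises $n\EE_n$ by at most
$9W/j-\dist^2(x_i,S)$. By optimality, this quantity is non-negative.
\end{proof}

The second step is a partition of $\XX$ at each scale, with bounds that do not involve a dimension.
Balls are closed, and $\nu(t)=\PP[\dist(x,X_n)>t]$, where $x\sim\rho$ is independent of the sample.

\begin{lemma}\label{lem:cells}
For each $t>0$ there is a deterministic Borel partition $V_0,V_1,\dots,V_p$ of $\XX$, with
$p\le k$, such that $V_1,\dots,V_p$ have diameter at most $10t$, and
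\[
 \rho(V_0)\le\rho\{\dist(\cdot,A)>t/2\}+2\nu(t/2),\qquad
 \sum_{l=1}^p\PP[V_l\cap X_n=\emptyset]\le2n\,\nu(t).
\]
\end{lemma}

\begin{proof}
Let $A'$ be the set of $a\in A$ with $\rho(B(a,t))\ge\frac1{2n}$. Let $z_1,\dots,z_p$ be a maximal
subset of $A'$ with pairwise distances greater than $4t$. Divide $\bigcup_lB(z_l,5t)$ into cells
$V_l$ according to the closest $z_l$, breaking ties by index, and let $V_0$ be the rest of $\XX$.
Then $B(z_l,2t)\subset V_l\subset B(z_l,5t)$.

Suppose that $y\in V_0$ is within $t/2$ of some $a\in A$. Then $a\notin A'$, because every point of
$A'$ is within $4t$ of some $z_l$. Hence $\rho(B(y,t/2))<\frac1{2n}$, and this ball contains no
sample with probability at least $1/2$. Integrating over such $y$ gives the first inequality.

If $x\in B(z_l,t)$ and $V_l$ contains no sample, then $\dist(x,X_n)>t$. These events are disjoint
for different $l$, and the $l$-th has probability at least
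$\frac1{2n}\PP[V_l\cap X_n=\emptyset]$. This gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $L=24\ln(e+k/j)$. Fix $t>0$, take the partition of Lemma~\ref{lem:cells}, and put
$U_t=\{y:\dist(y,S)>11t\}$. For $l\ge1$, let $w_l=n\rho(V_l)$, and let $n_l$ be the number of
samples in $V_l$. Considering separately the cases $w_l\le L$ and $w_l>L$, we see that
\[
 w_l\le Ln_l+L\,\one\{n_l=0\}+w_l\,\one\{w_l>L,\ n_l<w_l/L\}.
\]
If a cell $V_l$ with $l\ge1$ meets $U_t$, then all of its samples are farther than $t$ from $S$. If
$9W/j\le t^2$, then Lemma~\ref{lem:max} gives $U_t\subset\{\dist(\cdot,X_n)>t\}$. Thus, whatever
the value of $W$,
\begin{equation}\label{eq:tail}
\begin{split}
 n\rho(U_t)\le{}& n\rho\{\dist(\cdot,X_n)>t\}+n\rho(V_0)\\
 &+L\,\#\{i:\dist(x_i,S)>t\}+L\,\#\{l\ge1:n_l=0\}\\
 &+\sum_{l\ge1:\,w_l>L}w_l\,\one\{9W/j>t^2,\ n_l<w_l/L\}.
\end{split}
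\end{equation}

To bound the last line, split the sample into two parts, each of size at least $n/3$. This is
possible because $n\ge2$. On the $l$-th event, one part contributes more than $jt^2/18$ to $W$,
while the other has fewer than $w_l/L\le w_l/6$ points in $V_l$. The two parts are independent, and
the latter count is binomial with mean at least $w_l/3$. By Chernoff's bound, the event has
probability at most
\[
 2e^{-w_l/24}\,\PP[18W/j>t^2].
\]
For $w>L\ge24$ we have $we^{-w/24}\le Le^{-L/24}\le Lj/k$. Since there are at most $k$ cells, the
last line of~\eqref{eq:tail} has expectation at most $2Lj\,\PP[18W/j>t^2]$.

Now take expectations in~\eqref{eq:tail}, apply Lemma~\ref{lem:cells}, integrate against $2t\,dt$
over $(0,\infty)$, and divide by $n$. This gives
\[
 \frac{R_{n,k+j}}{121}\le N_n+(4Q+8N_n)+LQ+2LN_n+36LQ\le38L\,(Q+N_n).
\]
Taking the infimum over $A$ proves the first inequality in~\eqref{eq:upper}. The second follows
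from $Q_k\le R_{n,k}$ and from Theorem~\ref{th:lower}, which gives $N_n\le2R_{n,k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have just shown the lower bound. For the upper bound, apply Theorem~\ref{th:upper} with
$\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ in place of $k$ and $j$.

Let $\rho$ have a density on $\MM$. Balls of radius $r\le2$ centered on $\MM$ meet it in volume
$\Theta(r^d)$, so a covering of $\MM$ gives $Q_k=O(k^{-2/d})$. Any $k$ balls of radius
$\varepsilon k^{-1/d}$ meet $\MM$ in volume $O(\varepsilon^d)$, and so have mass at most $1/2$ when
$\varepsilon$ is small. Hence $Q_k=\Theta(k^{-2/d})$. For $n+1$ points of $\MM$, the open balls
with centers $x_i$ and radii $\Delta_i/2$ are disjoint, and so $\sum_i\Delta_i^d=O(1)$, as
in~\cite{BD}. For $d\ge2$, Jensen's inequality gives $N_n=O(n^{-2/d})$. This proves the claim for
$k\ge2$, and $R_{n,1}=(1+1/n)Q_1$.
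\end{proof}

\section{The Logarithmic Example}

\subsection{A Configuration with Non-Convex Cost}

Let $q=2j+2$, and let $e_0,\dots,e_q$ be orthonormal. The \emph{prism} consists of the $2q$ points
$e_l\pm e_0/\sqrt3$, for $1\le l\le q$. A \emph{column} is a pair of points with the same $l$, and a
\emph{row} is the set of points with a given sign. Let $F(p)$ be the least cost of a partition of
the prism into at most $p$ blocks.

\begin{lemma}\label{lem:prism}
We have $F(p)=4j+2-\frac43(p-2)$ for $2\le p<q$, and $F(p)=\frac23(2q-p)_+$ for $p\ge q$.
\end{lemma}

\begin{proof}
We may assume that $p\le2q$, and that there are exactly $p$ blocks. The squared distances are $2$
within a row, $4/3$ within a column, and $10/3$ otherwise. Suppose that a block has $\alpha$ points
in one row and $\beta\ge\alpha$ in the other, and contains $\gamma\le\alpha$ columns. Its cost is
then
\[
 (\alpha+\beta-1)+\chi,\qquad \chi=\frac{4\alpha\beta-6\gamma}{3(\alpha+\beta)} .
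\]
Here $\chi=-1/3$ if the block is a column, and $\chi\ge0$ otherwise. The partition costs
$2q-p+\sum\chi$.

If $p<q$, at most $p-1$ blocks are columns. If exactly $p-1$ are, then the last block is a union of
$v\ge2$ columns, and has $\chi=(2v-3)/3\ge1/3$. In all cases $\sum\chi\ge-(p-2)/3$. Equality holds
for $p-2$ columns together with what remains of each row.

If $p\ge q$, at most $2q-p$ blocks are columns, so $\sum\chi\ge-(2q-p)/3$. Equality holds for a
partition into columns and singletons.
\end{proof}

Set $\kappa=\frac43+\frac1{2j}$ and $\Psi(p)=F(p)-F(2)+\kappa(p-2)$. By Lemma~\ref{lem:prism},
\begin{equation}\label{eq:psi}
 \Psi(p)=\frac{p-2}{2j}\quad(2\le p<q),\qquad \Psi(q)=\frac13,\qquad
 \Psi(p)\ge\frac13\quad(p>q).
\end{equation}
Thus, at a price of $\kappa$ per block, no increase from $2$ blocks is worthwhile, but an increase
from $2+j$ blocks to $q$ is.

\subsection{Proof of Theorem~\ref{th:example}}

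If $k<10j$, the logarithm is bounded, and it suffices to take $n=k+j$ in Example~\ref{ex:orth} and
apply Lemma~\ref{lem:smooth}. Assume from now on that $k\ge10j$.

\medskip\noindent{\bf The distribution}.
Let $m=\lfloor k/2\rfloor-1$, so that $m\ge k/3>ej$. Let $L\ge1$ solve $mLe^{-L}=j$. Then
$L\ge\ln(m/j)\ge\ln(k/(3j))$. The distribution has three kinds of atoms:
\begin{itemize}
\item $k-2-m\ge m$ \emph{anchors}, of mass $w/n$ each;
\item $m$ \emph{satellites}, of mass $L/n$ each, placed at distance $\sqrt\kappa$ from $m$
different anchors;
\item the $2q$ points of a copy of the prism scaled by $w^{-1/2}$, of mass $w/n$ each.
\end{itemize}
Here $w$ is chosen so that the total mass is one. We take $n$ large in terms of $k$ and $j$, and $w$
then grows linearly with $n$. A \emph{group} is either the prism, or an anchor together with its
satellite, if it has one. We place the groups so that their convex hulls are at squared distance
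greater than $14j$ from one another.

Let $\eta=1/(25j)$ and $\varepsilon=\eta/(6j+2k)$. Let $G$ be the event that each anchor and each
point of the prism is sampled between $(1-\varepsilon)w$ and $(1+\varepsilon)w$ times. Its
complement has probability exponentially small in $n$. Since the support has bounded diameter, this
complement contributes $o(1/n)$ to all errors. Let $z$ be the number of satellites that are not
sampled, and $z_1$ the number that are sampled exactly once. Then
\[
 \E z=m(1-L/n)^n\le j/L .
\]
As $n\to\infty$, the satellite counts converge to independent Poisson variables of mean $L$. So
$z_1$ converges to a binomial variable with parameters $m$ and $j/m$. This has the integer mean
$j$, which is therefore a median. Hence $\PP[G\cap\{z_1\ge j\}]\ge1/3$ for large $n$.

\medskip\noindent{\bf Optimal partitions}.
Assume that $G$ holds, and consider partitions into $k+i$ blocks, where $i\in\{0,j\}$. The least
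cost of dividing the samples of the prism into $p$ blocks lies between $(1-\varepsilon)F(p)$ and
$(1+\varepsilon)F(p)$, because it is the minimum of a weighted sum of squared distances over sets
of at most $p$ points. We can give two blocks to the prism, and one to each other sampled atom. So
the optimal cost is at most $(1+\varepsilon)(4j+2)\le7j$. A block that meets two groups costs more
than $7j$, and we can disregard partitions with such a block.

Call a sampled satellite \emph{abandoned} if its group forms a single block. If the satellite and
its anchor are sampled $r$ and $h$ times, this block costs $\kappa rh/(r+h)$. For large $n$ this is
at least $(1-\varepsilon)\kappa\ge1$, and it is at most $\kappa$ when $r=1$.

If $u$ satellites are abandoned, the groups other than the prism use at least $k-2-z-u$ blocks.
With exactly this many, all of them but the $u$ abandoned ones can have cost zero, and the prism
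receives
\[
 p=2+i+z+u
\]
blocks. Therefore the least cost with $u$ abandoned satellites is at least $F(p)+\kappa u-\eta$. If
$u\le z_1$, it is also at most $F(p)+\kappa u+\eta$. The quantity $F(p)+\kappa u$ differs from
$\Psi(p)$ by a term that does not depend on $u$. Since $2\eta<1/(12j)$, the number $u$ of abandoned
satellites in any optimal partition satisfies
\begin{equation}\label{eq:choice}
 \Psi(2+i+z+u)<\Psi(2+i+z+u')+\frac1{12j}\qquad\text{for all integers }0\le u'\le z_1 .
\end{equation}

In an optimal partition, a satellite that is sampled and not abandoned is itself a mean. Each of
the other $z+u$ satellites has squared distance between $1$ and $2$ from the set of means. Indeed,
this squared distance is $\kappa(h/(r+h))^2$, with $r=0$ for a satellite that is not sampled. We
have $\frac43<\kappa<2$, and the cost bound $\kappa rh/(r+h)\le7j$ forces $r/(r+h)\le7j/h$, which
tends to zero as $n\to\infty$.

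\medskip\noindent{\bf The error with $k$ means}.
Let $i=0$. If $z\le j/2$, then $\Psi(2+z)\le1/4$. By~\eqref{eq:psi}, every $p>2+z$ then satisfies
\[
 \Psi(p)-\Psi(2+z)\ge\min\Big\{\frac1{2j},\frac1{12}\Big\}\ge\frac1{12j}.
\]
So~\eqref{eq:choice} with $u'=0$ forces $u=0$. If $z>j/2$, then $u\le7j\le14z$, since each
abandoned satellite costs at least one. In both cases $z+u\le15z$, and the satellites contribute at
most $30Lz$ to $n\EE_\rho(S_{n,k})$. The other atoms contribute at most $(1-\varepsilon)^{-1}$
times the optimal cost, which is less than $9j$. Hence, for large $n$,
\[
 n\overline R_{n,k}\le9j+30L\,\E z+o(1)\le40j .
\]

\medskip\noindent{\bf The error with $k+j$ means}.
Let $i=j$, and suppose that $z_1\ge j$. We claim that $z+u\ge j$. Otherwise $2+j\le p<q$, and so
$\Psi(p)\ge1/2$. But then $u'=j-z$ is allowed in~\eqref{eq:choice}, and gives
$\Psi(p)<\Psi(q)+\frac1{12}<\frac12$, a contradiction. Thus $n\EE_\rho(S_{n,k+j})\ge jL$ on
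$G\cap\{z_1\ge j\}$, and
\[
 n\underline R_{n,k+j}\ge jL/3 .
\]

Fix such an $n$. By Lemma~\ref{lem:smooth}, there is a smooth positive density on an embedded
$d$-sphere for which $nR_{n,k}\le50j$ and $nR_{n,k+j}\ge jL/4$. It has $R_{n,k}\ge Q_k>0$, and
\[
 \frac{R_{n,k+j}}{R_{n,k}}\ge\frac L{200}\ge\frac1{200}\ln\frac k{3j}.
\]
For $k\ge10j$, the right side is at least a universal multiple of $\ln(e+k/j)$. \qed

\end{document}
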